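# Tight Iteration Bounds for the Basic Procedures of a Primal-Dual Projection Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang and Roos proposed a primal-dual projection and rescaling algorithm (PPDP) for linear feasibility. Their primal basic procedure takes $O(n^2)$ iterations in general, and $O(n/\rho)$ iterations on infeasible instances with condition number $\rho$. They use this difference to explain why infeasible instances are solved faster.

We determine the worst case of one call of their primal, dual and primal-dual basic procedures from the standard starting point. Fix the step-size and consider $\frac n2\times n$ matrices with leverage scores in $[\lambda,1-\lambda]$ and condition number at least $\rho$, where $0<\lambda\le 1/8$ and $1/n\le\rho\le 1/(5\sqrt n)$. The primal procedure takes $\Theta\big(\ln(1+\lambda\rho n)/(\lambda\rho^2)\big)$ iterations in the worst infeasible case and $\Theta(n^2)$ in the worst feasible case. The primal-dual procedure has the first of these complexities on both sides. So the asymmetry is real in the worst case, and it reaches a factor of order $n/\log n$. We also show, with matrices of four rows, that no choice of step-sizes in $(0,2]$ improves the order $n/\rho$ for any $\rho$ between $1/n$ and a small constant.

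## 1 Introduction

Let $A$ be a rational $m\times n$ matrix of rank $m$. Exactly one of the following systems has a solution:

$$Ax=0,\quad x\ge 0,\quad x\ne 0, \tag{1}$$

$$A^Tu>0. \tag{2}$$

We call $A$ *feasible* if (1) has a solution and *infeasible* otherwise.

Chubanov [2015] decides between the two cases in polynomial time by alternating two routines. A *basic procedure* (BP) makes first-order steps until it has a solution or a cut. A *main algorithm* then rescales the columns of $A$ named by the cut.

Li, Zhang and Roos [2018] gave a BP that updates all violated coordinates at once, with a step-size $c\in(0,2)$. They proved that it stops after $O(n^2)$ iterations (their Lemma 3). On infeasible instances they proved the bound $O(n/\rho(Q_A))$ (their Lemma 4), where $\rho(Q_A)$ is Goffin's condition number of the projection onto the row space. This saves a factor $\sqrt n$ when $\rho(Q_A)$ has order $1/\sqrt n$. Their dual BP makes the same saving on feasible instances, in terms of the projection $P_A$ onto the null space. Their algorithm PPDP runs the two procedures side by side.

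**Our Motivation:** Two upper bounds cannot show that one class of instances is easier than another. The bound $O(n/\rho)$ might be loose. The primal BP might also be fast on well-conditioned feasible instances, in which case the dual BP would add nothing in the worst case. Finally, a better step-size might improve both bounds. We examine these three possibilities.

**Our Contribution:** Call $A$ *$\lambda$-balanced* if its leverage scores, the diagonal entries of $Q_A$, lie in $[\lambda,1-\lambda]$. Put

$$\Phi=\Phi(n,\rho,\lambda)=\frac{\ln(1+\lambda\rho n)}{\lambda\rho^2}\le\frac n\rho .$$

1. We sharpen $O(n/\rho)$ to $O(\Phi)$ on $\lambda$-balanced infeasible instances, for every $m$ and every fixed $c$ (Theorem 1).
2. For fixed $c$, we construct feasible $1/8$-balanced instances with $m=n/2$ on which the primal BP takes $\Omega(n^2)$ iterations, although their condition number has the best possible order. The classical single-index rule solves them in $O(n\log n)$ iterations (Theorem 2).
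3. For $m=n/2$, we prove matching lower bounds for all three procedures (Theorem 3). Table 1 lists the results.
4. For $m=4$ and $1/n\le\rho\le10^{-5}$, we give an infeasible instance that forces $\Omega(n/\rho)$ iterations for every sequence of step-sizes in $(0,2]$ (Theorem 4).

**Table 1.** Worst-case iterations of one call on $\lambda$-balanced $\frac n2\times n$ matrices. Here $c$ is fixed, $n$ is a large multiple of 8, $0<\lambda\le1/8$ and $1/n\le\rho\le1/(5\sqrt n)$.

| Instances | Primal BP | Dual BP | BP of PPDP |
|---|---|---|---|
| Infeasible, $\rho(Q_A)\ge\rho$ | $\Theta(\Phi)$ | $\Theta(n^2)$ | $\Theta(\Phi)$ |
| Feasible, $\rho(P_A)\ge\rho$ | $\Theta(n^2)$ | $\Theta(\Phi)$ | $\Theta(\Phi)$ |

The shape $m=n/2$ is the one used in the experiments of Li, Zhang and Roos. For this shape both condition numbers are at most $\sqrt{2/n}$, so the table reaches the best conditioning up to a constant.

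At $\rho=1/(5\sqrt n)$ and $\lambda\le1/\sqrt n$ we have $\Phi=\Theta(n^{3/2})$. Thus their saving of $\sqrt n$ cannot be improved using the condition number alone. For the same $\rho$ and constant $\lambda$ we have $\Phi=\Theta(n\log n)$, and the saving grows to $n/\log n$.

**Remark:** Like the lemmas they address, our bounds count iterations in one call of a BP. They do not give the total over all rescalings or the behavior on random matrices. The lower bounds concern these particular procedures.

**Organization:** Section 2 fixes notation and reviews earlier work. Sections 3 and 4 treat infeasible and feasible instances, and Section 5 combines them. Section 6 treats variable step-sizes, and Section 7 concludes. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notations

Norms are Euclidean, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_K$ is the indicator vector of a set $K$. The row space and null space of $A$ are $\mathcal R_A$ and $\mathcal N_A$. Constants in $O$, $\Omega$ and $\Theta$, and the meaning of "sufficiently large", depend at most on $c$.

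For a subspace $V\subseteq\mathbb R^n$, let $Q$ be its orthogonal projection and put $q_i=Qe_i$, so that $\|q_i\|^2=Q_{ii}$. We call $V$ $\lambda$-balanced if $\lambda\le Q_{ii}\le1-\lambda$ for all $i$. In that case $V^\perp$ is also $\lambda$-balanced.

If $V$ contains a positive vector, its condition number [Goffin, 1980] is

$$\rho(V)=\max_{w\in V,\ \|w\|=1}\ \min_i\frac{w_i}{\|q_i\|}.$$

Thus $\rho(Q_A)=\rho(\mathcal R_A)$ and $\rho(P_A)=\rho(\mathcal N_A)$. Since $\sum_iQ_{ii}=\dim V$, we have $\rho(V)\le1/\sqrt{\dim V}$.

### 2.2 The Basic Procedures

We define a process $\mathrm{BP}(V)$. It starts at $y^0=\mathbf 1$. At iteration $t$ it computes $v^t=Qy^t$, $z^t=y^t-v^t$ and

$$K=\{i:v^t_i\le0\},\qquad q_K=Q\mathbf 1_K,\qquad f_t=-\sum_{i\in K}v_i^t,\qquad \alpha_t=\frac{f_t}{\|q_K\|}.$$

We set $\alpha_t=0$ if $q_K=0$. The process stops if $z^t>0$ or $\alpha_t<1/(2\sqrt n)$. The second test includes the case $v^t\ge0$. Otherwise it updates

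$$y^{t+1}=y^t+s_t\mathbf 1_K,\qquad s_t=\frac{cf_t}{\|q_K\|^2}. \tag{3}$$

Let $T(V)$ be the number of updates.

After multiplying their vectors by $n$, the primal BP of Li, Zhang and Roos (their Algorithm 1) is $\mathrm{BP}(\mathcal R_A)$. Their dual BP (Algorithm 3) is $\mathrm{BP}(\mathcal N_A)$. The first call of the BP of PPDP (Algorithm 6) advances both until one stops, so it completes $\min\{T(\mathcal R_A),T(\mathcal N_A)\}$ iterations.

We use the classical Fejér inequality [Agmon, 1954; Motzkin and Schoenberg, 1954].

**Lemma 1.** *If $x\in V$ and $x\ge0$, every update satisfies*

$$\|v^{t+1}-x\|^2\le\|v^t-x\|^2-c(2-c)\alpha_t^2 .$$

*Hence $\sum_{t<T(V)}\alpha_t^2\le n/(c(2-c))$ and $T(V)=O(n^2)$.*

### 2.3 Related Algorithms

**Relaxation methods:** The classical method uses only the most violated normalized constraint. Its rate is governed by $\rho$ [Goffin, 1980], and on infeasible instances it brings all violations below any fixed inverse polynomial in $O(\rho^{-2}\log n)$ steps. Dadush, Végh and Zambelli [2020] give a corresponding bound on feasible instances. Goffin [1982] and Telgen [1982] proved that the relaxation method is not polynomial. We borrow from this literature the idea of zigzagging in a thin wedge.

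**Multiple indices:** Adding up violated constraints is the idea of surrogate constraint methods [Yang and Murty, 1992]. Roos [2018] used multiple indices in Chubanov's method. Update (3) is also Polyak's [1969] subgradient step for the total violation.

**Smooth perceptron:** Peña and Soheili [2017] gave a different BP that takes $O(n^{3/2})$ iterations on every input. They also run a primal and a dual copy together.

**Comparison:** The closest results are the upper bounds of Li, Zhang and Roos, and we know of no earlier lower bound for their procedures. The oracle lower bound $\tilde\Omega(\rho^{-2/3})$ of Kornowski and Shamir [2024] covers all deterministic matrix-vector methods. It is much smaller than our bounds, and it concerns finding a solution of (2), whereas a BP may stop with a cut.

## 3 Infeasible Instances

### 3.1 A Sharper Upper Bound

As in Novikoff's [1963] analysis of the perceptron, Li, Zhang and Roos measure progress along the center of the cone. They bound each step from below by the stopping threshold. We add a second estimate, proportional to the progress that remains.

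**Theorem 1.** *Let $c\in(0,2)$. If $\rho(V)\ge\rho>0$ and $Q_{ii}\ge\lambda>0$ for all $i$, then*

$$T(V)\le\frac{4}{c\lambda\rho^2}\ln(1+2\lambda\rho n)\le\frac8c\,\Phi(n,\rho,\lambda).$$

The proof is in Appendix A.2.

### 3.2 A Slow System

A BP works with an orthogonal projection and a prescribed starting point. The next lemma lets us design examples without these restrictions.

Given $a_1,\dots,a_p\in\mathbb R^k$ and $x^0\in\mathbb R^k$, consider the iteration

$$K=\{i:\langle a_i,x\rangle\le0\},\quad g=\sum_{i\in K}a_i,\quad f=-\langle g,x\rangle,\quad \alpha=\frac f{\|g\|},\quad x'=x+sg, \tag{4}$$

where $s=cf/\|g\|^2$. For $c\in(0,2]$ it does not increase $\|x\|$. Multiplying all $a_i$ by one positive number changes neither $x$ nor $\alpha$. Multiplying $x^0$ by a positive number scales both.

**Lemma 2.** *Let $k\le4$, $M\ge7$ and $4M^2\le N'\le6M^2$ be integers. Let $a_1,\dots,a_p,x^0\in\mathbb Q^k$ satisfy*

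$$p\le M^2/4,\qquad \sum_i\|a_i\|^2\le1/4,\qquad \|x^0\|\le M/20 .$$

*Then there is a rational subspace $X\subseteq\mathbb R^{N'}$ of dimension $k+1$ with the following properties.*

*(a) $\|q_i\|=\|a_i\|$ for $i\le p$.*

*(b) For any step-sizes in $(0,2]$, the updates (3) on $X$ from $\mathbf 1$ produce the same $K$ and $\alpha$ as the iteration (4) from $x^0$.*

*(c) For every unit vector $\bar w\in\mathbb R^k$ there is $w\in X$ with $\|w\|\le13$, with $w_i=\langle a_i,\bar w\rangle$ for $i\le p$, and with $w_i\ge\max\{1/M,\|q_i\|/2\}$ for $i>p$.*

Our slow system consists of two coupled wedges in $\mathbb R^4$. It has a small parameter $\delta>0$ and an integer parameter $W$:

$$\begin{aligned}&\text{light vectors, one copy each:}&&(2,-\delta,0,0),\quad(-1,-\delta,0,0);\\&\text{heavy vectors, $W$ copies each:}&&(0,\delta,2,-\delta),\quad(0,\delta,-1,-\delta).\end{aligned} \tag{5}$$

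Each vector has inner product $\delta/\sqrt5$ with $\bar w=(0,-1,0,-2)/\sqrt5$, whatever $W$ is.

The light wedge alone causes a zigzag of about $\delta^{-2}$ steps. These steps push the iterate out of the heavy wedge. The heavy copies then dominate $\|g\|$ and shorten the steps by a factor of order $W$.

**Lemma 3.** *For each $c\in(0,2)$ there is $C\ge2$ such that the following holds. Suppose $W\ge C$ and $\delta^2W\le1/C$. Start (4) on the system (5) at $(0,S_0,0,S_0)$, where $S_0>0$. Then for all $t\ge0$,*

$$\alpha_t\ge\frac{\delta S_0}{4W}\exp\Big(-\frac{C\delta^2t}{W}\Big).$$

Lemmas 2 and 3 are proved in Appendices A.3 and A.4.

## 4 Feasible Instances

On a feasible instance, two large groups of coordinates can be negative multiples of each other throughout the row space. One of the groups is then violated at every iteration, which keeps $\|q_K\|^2$ of order $n$. By Lemma 1, the first $t$ values of $s$ then sum to only $O(\sqrt t)$. We pair these groups with a block that cannot stop until this sum has order $n$.

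**Lemma 4.** *Fix $c\in(0,2)$. For all sufficiently large integers $M$ there is a rational four-dimensional subspace $U\subseteq\mathbb R^{3M^2+5}$ with the following properties.*

*(a) $U^\perp$ contains a vector $u\ge\mathbf 1$ with $\|u\|^2\le7M^2$.*

*(b) The projection of $\mathbf 1$ onto $U^\perp$ is positive.*

*(c) Let $X\subseteq\mathbb R^{N'}$ be a subspace, where $N'+3M^2+5\le9M^2$. If the projection of $\mathbf 1$ onto $X$ has a nonpositive coordinate, then $T(X^\perp\oplus U)=\Omega(M^4)$.*

The next lemma adjusts the dimension and the leverage scores without shortening either run. It replaces each coordinate by eight copies.

**Lemma 5.** *Let $V_0\subseteq\mathbb R^N$ have projection $Q_0$, and let $I\subseteq\{1,\dots,N\}$ satisfy $|I|\ge2N/3$. There is a subspace $V\subseteq\mathbb R^{8N}$ of dimension $4N$ such that*

$$V\supseteq V_0\otimes\mathbf 1_8,\quad V^\perp\supseteq V_0^\perp\otimes\mathbf 1_8,\quad T(V)\ge T(V_0),\quad T(V^\perp)\ge T(V_0^\perp).$$

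*Its leverage scores lie in $[1/8,7/8]$ on the copies of $i\in I$, and equal $(Q_0)_{ii}/8$ on the copies of $i\notin I$.*

These lemmas are proved in Appendices A.5 and A.6. They give the following example.

**Theorem 2.** *Fix $c\in(0,2)$. For infinitely many $n$ there is a feasible, $1/8$-balanced integer matrix $A$ of size $\frac n2\times n$ such that:*

*(a) $\rho(P_A)=\Omega(1/\sqrt n)$;*

*(b) every unit vector in $\mathcal R_A$ has a coordinate at most $-\Omega(1/\sqrt n)$;*

*(c) the primal BP takes $\Omega(n^2)$ iterations.*

The proof is in Appendix A.7.

Part (b) says that $Q_A$ is also well-conditioned in the sense that Dadush, Végh and Zambelli use for feasible instances. Their argument then applies. A step on the most violated normalized constraint multiplies $\|v\|^2$ by at most $1-\Omega(1/n)$. After $O(n\log n)$ such steps we have $\|v\|<1$, and therefore $z>0$. The quadratic cost on this instance is thus caused by the multi-index update.

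## 5 The Primal-Dual Procedure

To delay PPDP, one matrix must be slow for both procedures. We take the direct sum of the embedded system (5) and $U^\perp$. By Lemma 4(b), the primal BP never touches the second block, so Lemma 3 applies to it. The dual BP works in the orthogonal complement, where Lemma 4(c) applies.

**Theorem 3.** *Fix $c\in(0,2)$. Let $n$ be a sufficiently large multiple of 8, let $1/n\le\rho\le1/(5\sqrt n)$, and let $0<\lambda\le1/8$. There is a $\lambda$-balanced subspace $V\subseteq\mathbb R^n$ of dimension $n/2$ with*

$$\rho(V)\ge\rho,\qquad T(V)=\Omega(\Phi(n,\rho,\lambda)),\qquad T(V^\perp)=\Omega(n^2).$$

*Both $V$ and $V^\perp$ have integer bases whose entries have $O(\log n)$ bits.*

The proof is in Appendix A.8.

Table 1 now follows. Its upper bounds are Lemma 1 and Theorem 1. For its lower bounds, take $\mathcal R_A=V$ in the first row and $\mathcal N_A=V$ in the second. The last column also uses $\Phi\le n/\rho\le n^2$.

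## 6 Variable Step-Sizes

Li, Zhang and Roos use $c=1.8$ in their experiments. The next theorem allows a new step-size at each iteration, chosen with full knowledge of the instance. It also covers condition numbers up to a constant, at the price of longer entries.

**Theorem 4.** *Let $1/n\le\rho\le10^{-5}$. There is an infeasible integer $4\times n$ matrix $A$ with $\rho(Q_A)\ge\rho$ on which the primal BP takes at least $10^{-9}n/\rho$ iterations, for every sequence of step-sizes $c_t\in(0,2]$.*

The instance consists of almost parallel constraints with alternating signs and geometrically decreasing weights. The first violated constraint dominates the sum. This keeps $\alpha$ within a constant factor of the threshold, whatever the earlier step-sizes were. The proof is in Appendix A.9.

At $\rho=1/n$, the theorem shows that no step-size rule improves the general bound $O(n^2)$. At constant $\rho$ it gives $\Omega(n)$ iterations, where the single-index rule needs $O(\log n)$.

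## 7 Conclusion

The iteration bounds $O(n^2)$ and $O(n/\rho)$ of Li, Zhang and Roos are both tight in the ranges stated above, and tuning the step-size does not change their order. Balanced leverage scores speed up the primal BP in the worst infeasible case but not in the worst feasible case. This gives a worst-case reason to run their dual procedure as well. Our results leave open how much of the gap survives a full sequence of rescalings.

## A Missing Proofs

### A.1 Proof of Lemma 1

We have $v^{t+1}=v^t+s_tq_K$, $\langle q_K,v^t\rangle=-f_t$ and $\langle q_K,x\rangle=\langle\mathbf 1_K,x\rangle\ge0$. Also $s_tf_t=c\alpha_t^2$ and $s_t^2\|q_K\|^2=c^2\alpha_t^2$. Expanding the square gives the inequality.

For the consequences, take $x=0$, and use $\|v^0\|^2\le n$ and $\alpha_t^2\ge1/(4n)$ for $t<T(V)$. ∎

### A.2 Proof of Theorem 1

Let $T=T(V)$, which is finite by Lemma 1. Choose a unit vector $w\in V$ with $w_i\ge\rho\|q_i\|\ge\rho\sqrt\lambda$, and put $D_t=\langle w,v^T-v^t\rangle$.

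Fix $t<T$ and let $\mu=f_t/(\rho\sqrt\lambda)$. Every coordinate of $v^t$ is at least $-f_t$, so $x=v^t+\mu w$ is nonnegative. By Lemma 1,

$$D_t\le\|v^T-x\|+\|x-v^t\|\le2\mu .$$

We bound $D_t-D_{t+1}=s_t\sum_{i\in K}w_i$ in two ways. Since $\|q_K\|^2\le|K|$,

$$D_t-D_{t+1}\ge cf_t\rho\sqrt\lambda\ge\tfrac c2\lambda\rho^2D_t .$$

Since $\|q_K\|\le\sum_{i\in K}\|q_i\|$,

$$D_t-D_{t+1}\ge c\rho\alpha_t\ge\tfrac c2\lambda\rho^2E,\qquad\text{where } E=\frac1{\lambda\rho\sqrt n}.$$

Averaging the two bounds gives $D_{t+1}+E\le(1-c\lambda\rho^2/4)(D_t+E)$. Now $D_T=0$ and $D_0\le2\sqrt n$, so

$$E\le e^{-c\lambda\rho^2T/4}(2\sqrt n+E).$$

Solving for $T$ proves the theorem. ∎

### A.3 Proof of Lemma 2

By Cauchy–Schwarz, $\|\sum_ia_i\|\le M/4$. Put $\beta=(x^0-\sum_ia_i)/M^2$, so that $\|\beta\|\le0.3/M$. The rational matrix

$$H=I_k-\sum_ia_ia_i^T-3M^2\beta\beta^T$$

satisfies $0\prec H\preceq I_k$, because $1/4+0.27<1$.

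Factor $H/2$ as $LDL^T$ over the rationals, and write each diagonal entry of $D$ as a sum of four rational squares. This gives $H=2\sum_{j=1}^{16}\beta_j\beta_j^T$, with rational vectors $\beta_j$ (possibly zero) of norm at most 1.

Let $X$ be the row space of the matrix with the following columns $(\gamma_i,b_i)\in\mathbb Q\times\mathbb Q^k$:

- $(0,a_i)$ for $i\le p$;
- $2M^2$ copies of $(1,\beta)$ and $M^2$ copies of $(2,-\beta)$;
- the 32 columns $(M,\pm\beta_j)$;
- enough copies of $(1,0)$ to reach $N'$ columns.

This is possible because $p+3M^2+32\le4M^2$. By construction,

$$\sum_i\gamma_ib_i=0,\qquad\sum_ib_ib_i^T=I_k,\qquad\sum_ib_i=x^0 .$$

Moreover $\sum_i\gamma_i\ge4M^2$, and $\Gamma=\sum_i\gamma_i^2$ lies in $[M^2,41M^2]$. For $i>p$ we have $\gamma_i\ge1$ and $\|b_i\|\le\gamma_i/M$.

**(a)** The rows are nonzero and orthogonal. Hence $\dim X=k+1$ and $Q_{ij}=\gamma_i\gamma_j/\Gamma+\langle b_i,b_j\rangle$. In particular, $\|q_K\|=\|\sum_{i\in K}a_i\|$ for every $K\subseteq\{1,\dots,p\}$.

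**(b)** Suppose that $y=\mathbf 1+\sum_{j\le p}\mu_je_j$, and that $x=x^0+\sum_{j\le p}\mu_ja_j$ has norm at most $M/20$. Then $(Qy)_i=\langle a_i,x\rangle$ for $i\le p$. For $i>p$,

$$(Qy)_i=\frac{\gamma_i\sum_j\gamma_j}{\Gamma}+\langle b_i,x\rangle\ge\gamma_i\Big(\frac4{41}-\frac1{20}\Big)>0 .$$

So (3) and (4) have the same $K$, $f$, $\alpha$ and $s$. Since (4) does not increase $\|x\|$, the claim follows by induction.

**(c)** Take $w_i=2\gamma_i/M+\langle b_i,\bar w\rangle$. Then $\|w\|^2=4\Gamma/M^2+1\le165$. For $i>p$ we have $w_i\ge\gamma_i/M$ and $\|q_i\|^2\le2\gamma_i^2/M^2$. ∎

### A.4 Proof of Lemma 3

Set

$$\theta=\min\Big\{1,\frac{2-c}c\Big\},\quad C_1=\frac6\theta,\quad C_2=\frac{8C_1}\theta,\quad C=\frac{48C_2}{\theta c},\quad\varepsilon=\frac{12C_2\delta^2}W .$$

The assumptions give $\delta\le1/C$ and $\varepsilon\le\theta c/4\le1/4$. The choice of $\theta$ gives

$$|1-\gamma|\le1-\theta\gamma\qquad\text{for }0\le\gamma\le c. \tag{6}$$

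Write $x=(\xi,d,\zeta,S)$, $\Delta=d-S$ and $Z=C_2\delta S/W$. A prime on these quantities denotes the value after one step. We prove by induction that $S>0$ and

$$\text{(i) }|\xi|\le C_1\delta S,\qquad\text{(ii) }|\zeta|\le Z,\qquad\text{(iii) }-S/W\le\Delta\le S,$$

and that every step satisfies $S'\ge(1-\varepsilon)S$. The invariants hold at the start. Assume that they hold now. Then $S/2\le d\le2S$.

The inner products of $x$ with the four vectors in (5) are

$$\ell_1=2\xi-\delta d,\quad\ell_2=-\xi-\delta d,\quad\ell_3=2\zeta+\delta\Delta,\quad\ell_4=-\zeta+\delta\Delta .$$

Since $\ell_1+2\ell_2=-3\delta d<0$, the number $\kappa$ of violated light vectors is 1 or 2. Their first coordinates sum to some $\pi\in\{2,-1,1\}$.

Let $\bar\kappa\in\{0,1,2\}$ be the number of distinct violated heavy vectors, and let $\bar\pi$ be the sum of their third coordinates. If $\bar\kappa\ge1$, then $\bar\pi\in\{2,-1,1\}$. With this notation,

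$$g=\big(\pi,\ \delta(W\bar\kappa-\kappa),\ W\bar\pi,\ -\delta W\bar\kappa\big),\qquad f=F-W\bar\kappa\delta\Delta-W\bar\pi\zeta,$$

where $F=\kappa\delta d-\pi\xi$ is the total light violation. We have

$$f\ge F\ge-\tfrac12(\ell_1+2\ell_2)\ge\tfrac34\delta S,\qquad F\le(4+2C_1)\delta S\le3C_1\delta S. \tag{7}$$

**Case $\bar\kappa=0$.** Here $\zeta$ and $S$ do not change, so (ii) persists. Also $1\le\|g\|\le3$, and hence $s\le6C_1\delta S$.

Since $3\delta\Delta=\ell_3+2\ell_4>0$, we get

$$\Delta\ge\Delta'=\Delta-s\delta\kappa\ge-12C_1\delta^2S\ge-S/W .$$

This proves (iii).

With $\gamma=c\pi^2/\|g\|^2\le c$, we have $\xi'=(1-\gamma)\xi+\gamma\kappa\delta d/\pi$. By (6),

$$|\xi'|\le(1-\theta\gamma)C_1\delta S+4\gamma\delta S\le C_1\delta S .$$

This proves (i).

**Case $\bar\kappa\ge1$.** Here

$$W^2\bar\pi^2\le\|g\|^2\le W^2\bar\pi^2+4+8\delta^2W^2\le2W^2\bar\pi^2 .$$

Put $R=F-W\bar\kappa\delta\Delta$. By (iii) and (7), $R\le4C_1\delta S=\theta WZ/2$. Hence $f\le3WZ$ and $s\le6Z/W$. It follows that

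$$S'=S-s\delta W\bar\kappa\ge(1-\varepsilon)S\ge\tfrac34S .$$

*Invariant (ii).* Let $u=\operatorname{sign}(\bar\pi)\zeta$ and $u'=\operatorname{sign}(\bar\pi)\zeta'$. With $\gamma=cW^2\bar\pi^2/\|g\|^2\in[c/2,c]$,

$$u'=u+sW|\bar\pi|=(1-\gamma)u+\frac{\gamma R}{W|\bar\pi|}.$$

The second expression and (6) give $u'\le(1-\theta\gamma/2)Z\le(1-\varepsilon)Z\le Z'$. The first gives $u'\ge-Z+sW\ge-Z'$, because $Z-Z'=C_2\delta^2\bar\kappa s\le sW$.

*Invariant (iii).* The quantity $\Delta+S/W$ changes by $s\delta(2W\bar\kappa-\kappa-\bar\kappa)>0$, so the lower bound persists.

Some heavy vector is violated, so $\delta\Delta\le2|\zeta|$. Thus $\Delta\le2C_2S/W\le S/4$, and

$$\Delta'\le\Delta+4s\delta W\le S/4+2\varepsilon S\le\tfrac34S\le S'.$$

*Invariant (i).* We have $|s\pi|\le12Z/W\le\delta S$. If $|\xi|\le\delta d$, then $|\xi'|\le3\delta S\le C_1\delta S'$.

If $|\xi|>\delta d$, exactly one light vector is violated, and $\pi$ has the sign opposite to $\xi$. Then $|\xi'|\le\max\{|\xi|-s,\ \delta S\}$. This is at most $C_1\delta S'$, because $C_1\delta(S-S')=C_1\delta^2W\bar\kappa s\le s$.

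This completes the induction. In both cases $\|g\|\le3W$, so (7) gives $\alpha_t\ge\delta S_t/(4W)$. Finally,

$$S_t\ge(1-\varepsilon)^tS_0\ge e^{-2\varepsilon t}S_0\ge e^{-C\delta^2t/W}S_0 .\qquad∎$$

### A.5 Proof of Lemma 4

Index the coordinates by $1,\dots,5$ and by three groups $B,G_1,G_2$, each of size $M^2$. Let $U$ be spanned by

$$\begin{aligned}r_1&=2e_1-e_2+2e_4-e_5,&r_2&=e_1+2e_2-\tfrac{300}Me_3,\\r_3&=\tfrac1M\mathbf 1_B-e_4-2e_5,&r_4&=2\cdot\mathbf 1_{G_1}-\mathbf 1_{G_2}.\end{aligned}$$

These vectors are orthogonal. Their squared norms are $10$, $\nu=5+300^2/M^2$, $6$ and $5M^2$.

Let $y$ be constant on each group, and write $y_B$ for its value on $B$. Its projection onto $U$ is $v=ar_1+br_2+hr_3+\omega r_4$, where

$$a=\frac{2y_1-y_2+2y_4-y_5}{10},\qquad b=\frac{y_1+2y_2-300y_3/M}\nu,\qquad h=\frac{My_B-y_4-2y_5}6 .$$

The coordinates of $v$ are

$$\begin{gathered}v_1=2a+b,\quad v_2=2b-a,\quad v_3=-300b/M,\quad v_4=2a-h,\quad v_5=-a-2h,\\v_B=h/M,\quad v_{G_1}=2\omega,\quad v_{G_2}=-\omega.\end{gathered} \tag{8}$$

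**(a)** Take $(u_1,\dots,u_5)=(1,2,M/60,M/5,2M/5)$, $u_B=u_{G_1}=1$ and $u_{G_2}=2$.

**(b)** At $y=\mathbf 1$ we have $a=\omega=1/5$, $0<b<3/5$ and $h=(M-3)/6$. By (8), every coordinate of $v$ is less than 1.

**(c)** Run $\mathrm{BP}(X^\perp\oplus U)$ in dimension $N\le9M^2$, and let $T<\infty$ be its number of updates. The iterates stay constant on each group. Since $\|q_K\|\le\sqrt N$, the process cannot stop while $f_t\ge1/2$ and $z^t$ has a nonpositive coordinate.

At $t=0$, the assumption on $X$ gives a nonpositive coordinate of $z^0$. The group $G_2$ gives $f_0\ge M^2/5$. Hence $T\ge1$ and $s_0\ge c/45$.

By (8), $K$ always contains $G_1$, $G_2$ or both. So $|\langle r_4,\mathbf 1_K\rangle|\ge M^2$, and $\|q_K\|^2\ge M^2/5$. Since $s_t\|q_K\|=c\alpha_t$, Lemma 1 gives

$$\sum_{t<T}s_t^2\le\sigma^2,\qquad\text{where }\sigma=\sqrt{45c/(2-c)}. \tag{9}$$

Put $\tau=\tau_t=s_0+\dots+s_{t-1}$. We claim that $y_1=1$, $v_1\ge1$ and $f_t\ge1/2$ whenever $1\le t\le T$ and $\tau_t\le M^2/40000$.

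The process cannot stop at such a time, since $z_1\le0$. So the claim gives $\tau_T>M^2/40000$. Cauchy–Schwarz and (9) then give $T\ge\tau_T^2/\sigma^2=\Omega(M^4)$. We prove the claim in two phases.

*Phase 1: $\tau\le M/10$.* We show by induction that $y_1=y_B=1$ and $y_4=y_5=1+\tau$. Assume this holds, and put $\mu=y_2-1\in[0,\tau]$. Since $1\le y_3\le1+\tau$, for large $M$ we have

$$a=\frac{2+\tau-\mu}{10}\ge\frac15,\qquad h=\frac{M-3-3\tau}6\ge\frac M9,\qquad b=\frac{3+2\mu}5-\varepsilon,$$

where $0\le\varepsilon\le100(1+\tau)/M$.

By (8), $v_4\le-1$, $v_5<0$ and $v_B>0$. Also

$$v_1=1+\frac{\tau+\mu}5-\varepsilon,\qquad v_2\le1+\frac{9\mu-\tau}{10}.$$

Thus $v_1>0$ at $t=0$. For $t\ge1$ we have $\tau\ge c/45$, so $v_1\ge1$ for large $M$. Hence $K$ contains 4 and 5, and it avoids 1 and $B$. This continues the induction and proves the claim in this phase.

If $\tau-9\mu\ge10$, then $2\in K$ and the next step decreases $\tau-9\mu$. Otherwise the next step increases it by at most $\sigma$. So at the first time $t_1$ with $\tau>M/10$, we have $\tau-9\mu\le10+\sigma$. At that time $y_2\ge M/100$, $y_1=1$ and $a\ge1/5$.

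*Phase 2: $t\ge t_1$ and $\tau\le M^2/40000$.* The coordinate $y_2$ never decreases. For large $M$ we also have $300y_3/M\le M/100$ and $\nu\le6$. Hence $b\ge M/600$, which gives $v_3\le-1/2$ and $f_t\ge1/2$.

We show by induction that $y_1=1$ and $a\ge-\sigma$. These give $v_1\ge M/600-2\sigma\ge1$, so $y_1$ does not change.

If $a\ge0$, one step lowers $a$ by at most $\sigma$. If $a<0$, then $v_2>0$ and $2v_4-v_5=5a<0$. So $2\notin K$, and $5\in K$ implies $4\in K$. In this case $a$ does not decrease. This completes the induction and proves the claim. ∎

### A.6 Proof of Lemma 5

Let $h_0=\mathbf 1_8,h_1,\dots,h_7$ be the rows of a Hadamard matrix of order 8. Choose $k_i\in\{1,\dots,6\}$ for $i\in I$, with sum $4N-\dim V_0$. This is possible because $|I|\le3N\le4N-\dim V_0\le6|I|$. Put $k_i=0$ for $i\notin I$, and define

$$V=(V_0\otimes h_0)\oplus\operatorname{span}\{e_i\otimes h_j:1\le j\le k_i\}.$$

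The leverage score on each copy of $i$ is $((Q_0)_{ii}+k_i)/8$. The space $V^\perp$ is spanned by $V_0^\perp\otimes h_0$ and the vectors $e_i\otimes h_j$ with $j>k_i$.

The projection of $y\otimes h_0$ onto $V$ is $(Q_0y)\otimes h_0$. Passing from $V_0$ to $V$ multiplies both $f$ and $\|q_K\|^2$ by 8, so $s$ is unchanged. The iterates on $V$ are therefore copies of those on $V_0$. They have larger $\alpha$ and face a smaller threshold, so $T(V)\ge T(V_0)$. The same argument applies to $V^\perp$. ∎

### A.7 Proof of Theorem 2

Let $r=(3,1,1,1,1,-1)$ and $X=r^\perp\subseteq\mathbb R^6$. The projection of $\mathbf 1$ onto $X$ has first coordinate $-2/7$. Apply Lemma 5 to $V_0=X^\perp\oplus U$, with $I$ the set of all coordinates. Let $A$ be an integer matrix whose rows form a basis of $V$. Then $A$ is $1/8$-balanced and $n=24M^2+88$.

Part (c) follows from Lemmas 4(c) and 5.

For (a), join $(1,1,1,1,1,7)\in X$ with the vector $u$ of Lemma 4(a), and copy each coordinate eight times. The result lies in $\mathcal N_A$, has all entries at least 1, and has norm $O(\sqrt n)$.

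For (b), it suffices to show that every $\tilde v\in V$ with $\tilde v\ge-\mathbf 1$ has norm $O(M)$. Averaging over each set of eight copies gives $v\in V_0$ with $v\ge-\mathbf 1$. Since $\tilde v+\mathbf 1\ge0$, we have $\|\tilde v+\mathbf 1\|\le8\|v+\mathbf 1\|$.

The coefficients of $r$ and $r_4$ in $v$ are $O(1)$. By (8), $b\le M/300$ and $h\ge-M$. The identities $v_1+2v_2=5b$ and $v_4+2v_5=-5h$, together with $v\ge-\mathbf 1$, now show that $v_1,v_2,v_4,v_5,b,h$ are all $O(M)$ in absolute value. Hence $\|v\|=O(M)$. ∎

### A.8 Proof of Theorem 3

We may assume that $\lambda\rho n\ge1/8$. Indeed, raising $\lambda$ to $1/(8\rho n)\le1/8$ only strengthens the balance requirement, and it changes $\Phi$ by at most a constant factor.

**Parameters.** Put $N=n/8$, $M=\lfloor\sqrt{N/8}\rfloor$ and $N'=N-3M^2-5$. For large $n$ we have $8M^2\le N\le9M^2$ and $4M^2\le N'\le6M^2$.

Let $C$ be the constant of Lemma 3, and fix a perfect square $W_0\ge C$. Set

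$$W=\max\big\{W_0,\ \lfloor(512\lambda)^{-1/2}\rfloor^2\big\},\qquad\text{so that}\qquad\frac1{2048\lambda}\le W\le\frac{W_0}\lambda .$$

Let $C_3=13000W_0$, and choose $\delta\in[C_3\rho,2C_3\rho]$ with $1/\delta$ an integer. Then $W=O(\rho n)=O(\sqrt n)$ and $\delta^2W=O(n^{-1/2})$. So Lemma 3 applies for large $n$.

**Construction.** Multiply the $p=2W+2$ vectors in (5) by $\eta=1/(8\sqrt W)$. Their squared norms then lie in $[\eta^2,5\eta^2]$ and sum to at most $1/4$. Put $S_0=M/30$ and $x^0=(0,S_0,0,S_0)$. For large $n$, Lemma 2 applies and gives $X\subseteq\mathbb R^{N'}$.

Let $V_0=X\oplus U^\perp$, and obtain $V$ from Lemma 5. We take $I=\{p+1,\dots,N\}$ if $W>W_0$, and $I=\{1,\dots,N\}$ otherwise.

**Balance.** On the copies of $I$, the leverage scores lie in $[1/8,7/8]$. Other coordinates exist only when $W>W_0$. Their scores lie between $\eta^2/8=1/(512W)\ge\lambda$ and $1/8$.

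**Condition number.** Apply Lemma 2(c) with $\bar w=(0,-1,0,-2)/\sqrt5$ to get $w\in X$. With $u$ from Lemma 4(a), put

$$\tilde w=\tfrac1{\sqrt8}\,(w,\ u/M)\otimes\mathbf 1_8\in V .$$

Then $\|\tilde w\|\le\sqrt{169+7}\le14$. We check that $\tilde w_i/\|q_i\|\ge14\rho$ on every coordinate.

- On copies of coordinates beyond $p$, we have $\tilde w_i\ge1/(\sqrt8M)\ge\sqrt{8/n}\ge14\rho$ and $\|q_i\|\le1$.
- On copies of the first $p$ coordinates, $\tilde w_i=\eta\delta/\sqrt{40}$. If $W>W_0$, then $\|q_i\|\le\eta\sqrt{5/8}$, and the ratio is at least $\delta/5\ge14\rho$. If $W=W_0$, the ratio is at least $\delta/(8\sqrt{40W_0})\ge14\rho$.

Hence $\rho(V)\ge\rho$.

**The run on $V$.** By Lemma 4(b), no coordinate of the second block ever enters $K$ in $\mathrm{BP}(V_0)$. By Lemma 2(b), its values $\alpha_t$ are those of Lemma 3. Since $V_0$ contains a positive vector, $z^t\in V_0^\perp$ is never positive. So the run stops only when $\alpha_t<1/(2\sqrt N)$, and

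$$T(V)\ge T(V_0)\ge\frac W{C\delta^2}\ln\frac{\delta S_0\sqrt N}{2W}.$$

We have $S_0\sqrt N\ge n/720$. The argument of the logarithm is therefore at least

$$\frac{C_3\lambda\rho n}{1440W_0}\ge9\lambda\rho n\ge1+\lambda\rho n .$$

Also $W/\delta^2=\Omega(1/(\lambda\rho^2))$. Hence $T(V)=\Omega(\Phi)$.

**The run on $V^\perp$.** Both light constraints are violated at $x^0$. So the projection of $\mathbf 1$ onto $X$ has a negative coordinate. Lemmas 4(c) and 5 give $T(V^\perp)\ge T(X^\perp\oplus U)=\Omega(n^2)$.

**Size of the entries.** Each of $X$ and $U$ has a basis of at most five vectors. These bases have $O(1)$ distinct entries, all rationals with $O(\log n)$ bits. Clearing denominators and using Cramer's rule gives integer bases with $O(\log n)$-bit entries for $X$, $U$, $X^\perp$ and $U^\perp$. Lemma 5 only copies coordinates and adds vectors with entries in $\{0,\pm1\}$. ∎

### A.9 Proof of Theorem 4

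Put $\epsilon=500/n$, $J=\lceil\rho n\rceil$ and $\delta=J\epsilon$. Then $500\rho\le\delta\le1000\rho\le0.01$. Consider the iteration (4), started at $(0,0,1)$, for the vectors

$$a_j=3^{-j}\big((-1)^j,\ \delta,\ -j\epsilon\big),\qquad|j|\le30J .$$

Write $x=(\xi,b,h)$ and $\ell_j=(-1)^j\xi+\delta b-j\epsilon h$. Thus $j\in K$ exactly when $\ell_j\le0$. Suppose that

$$|\xi|\le13\epsilon,\qquad|b|\le\tfrac12,\qquad\tfrac12\le h\le1. \tag{10}$$

Then $|(-1)^j\xi+\delta b|\le13.5J\epsilon$. So $K$ is nonempty, and $j_0=\min K$ satisfies $|j_0|\le27J$. To analyze this step, multiply all vectors by $3^{j_0}$, which changes neither the next iterate nor $\alpha$.

**The violation.** We have $\ell_{j+2}=\ell_j-2\epsilon h$, and both $\ell_{j_0-1}$ and $\ell_{j_0-2}$ are positive. Hence $-\ell_{j_0+i}\le(i+2)\epsilon$ for $i\ge0$. Also $-\ell_{j_0+2}\ge\epsilon$. It follows that

$$\frac\epsilon9\le f\le\epsilon\sum_{i\ge0}(i+2)3^{-i}=\frac{15\epsilon}4 .$$

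**The direction.** The terms of parity opposite to $j_0$ have total weight at most $3/8$. All terms together have weight at most $3/2$. Therefore

$$(-1)^{j_0}g_1\ge\tfrac58,\qquad|g_2|,|g_3|\le45\delta,\qquad\|g\|\le2 .$$

So $\alpha\ge\epsilon/18$. For any step-size in $(0,2]$, we also get $\|x'-x\|\le12\epsilon$ and $s\le20\epsilon$.

**The invariant.** Subtracting $\ell_{j_0-1}>0$ from $\ell_{j_0}\le0$ gives $(-1)^{j_0}\xi<\epsilon/2$. The step increases $(-1)^{j_0}\xi$, by at most $12\epsilon$. Hence $|\xi'|\le13\epsilon$.

Each of $b$ and $h$ changes by at most $900\epsilon\delta$, and $h\le\|x\|\le1$ always holds. So (10), and with it $\alpha_t\ge\epsilon/18$, holds for all $t\le1/(1800\epsilon\delta)$. This range includes all $t\le10^{-9}n/\rho$.

**The matrix.** Let $M=\lfloor\sqrt n/2\rfloor$. The assumptions give $n\ge10^5$, $4M^2\le n\le6M^2$ and $p=60J+1\le M^2/4$. Multiply all $a_j$ by a small positive rational so that their squared norms sum to at most $1/4$. Apply Lemma 2 with $N'=n$ and $x^0=(0,0,M/20)$. Let $A$ be an integer $4\times n$ matrix with row space $X$.

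For $\bar w=(0,1,0)$ we have $\langle a_j,\bar w\rangle\ge\delta\|a_j\|/2$. Lemma 2(a) and (c) then give $\rho(Q_A)\ge\delta/26\ge\rho$. In particular, $z^t$ is never positive.

By Lemma 2(b), for all $t\le10^{-9}n/\rho$,

$$\alpha_t\ge\frac M{20}\cdot\frac\epsilon{18}\ge\frac{500}{360\sqrt{6n}}>\frac1{2\sqrt n}.$$

So the BP makes an update at each of these iterations. ∎
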